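# Minimax Online Learning with Arbitrary Memory and Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online convex optimization (OCO) with memory for every memory profile. Suppose that the loss of round $t$ is $\lambda_{s,t}$-Lipschitz in the decision of round $s$, and that decisions lie in a Euclidean ball of radius $R$ in $\mathbb R^n$. Then the minimax policy regret is
$$R\max_{v\in\Delta_T}\sum_{s\le t}\lambda_{s,t}\sqrt{v_s+\dots+v_t},$$
up to a factor $n/(n+1)$, and exactly when $n\ge T$. For an unknown profile, we give an efficient algorithm that comes within a factor $O(\sqrt{\log\log T})$ of this value, and we show that this factor is necessary. Our algorithms directly control the distance between decisions that are far apart in time, and the resulting gains are polynomial. If memory decays as $k^{-\beta}$ with the lag $k$, then $O(\sqrt T)$ regret is possible exactly when $\beta>3/2$, whereas gradient descent suffers $\Omega(T^{1/\beta})$ for $1<\beta<2$. We also obtain the minimax regret of delayed OCO for every delay sequence. It can be $O(\sqrt T)$ where the best previous bounds are of order $T^{2/3}$.

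## 1 Introduction

In online convex optimization (Zinkevich, 2003), a learner picks decisions $x_1,\dots,x_T$ from a convex set, pays a convex loss for each, and is compared with the best fixed decision. The basic model assumes that the consequences of a decision are settled within the round in which it is made.

Two well-studied extensions drop this assumption. In OCO *with memory* (Merhav et al., 2002; Anava et al., 2015), the loss $f_t(x_1,\dots,x_t)$ depends on earlier decisions. This model underlies online control (Agarwal et al., 2019). In OCO *with delays* (Weinberger and Ordentlich, 2002; Quanrud and Khashabi, 2015), the feedback of round $s$ arrives at round $s+d_s$. Both are described by a *profile* $\lambda=(\lambda_{s,t})_{s\le t}$, where $\lambda_{s,t}$ measures how strongly the decision of round $s$ affects the loss revealed at round $t$.

The standard analysis of both models bounds $\|x_t-x_s\|$ by a sum of consecutive movements, and then uses a learner that moves slowly. For $\lambda_{s,t}=a_{t-s}$ and a domain of radius $R$, it gives regret of order
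$$R\sqrt{TH\Big(H+\sum_k k\,a_k\Big)},\tag{1}$$
where $H\le\sum_ka_k$ is the Lipschitz constant of the losses along constant sequences. For delays it gives $\sqrt{T+\sum_td_t}$. These rates are known to be tight for particular profiles, such as a fixed window or a fixed delay. For profiles that mix many time scales, including polynomially decaying memory, the optimal rate has to our knowledge remained open. We therefore ask:

> *What is the **minimax regret** for an **arbitrary profile** of memory or delays, and can it be attained **without knowing the profile**?*

**Contributions.** We answer both parts. The answer is expressed by
$$V(\lambda)\triangleq\max_{v\in\Delta_T}\ \sum_{1\le s\le t\le T}\lambda_{s,t}\sqrt{v_s+\dots+v_t}.\tag{2}$$
Proximal steps taken from a weighted average of past decisions guarantee regret $RV(\lambda)$. On a ball in $\mathbb R^n$, no algorithm guarantees less than $\frac n{n+1}RV(\lambda)$ (Theorem 4.1). A second algorithm, which knows nothing about $\lambda$, has regret $O(RV(\lambda)\sqrt{\log\log T})$ for all profiles at once (Theorem 4.2). This price of adaptation is optimal (Theorem 4.3).

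For delayed feedback, these results give the minimax regret of each delay sequence. The value is never larger than the total-delay bound or its refinement by skipping rounds, and it can be smaller than both by a factor of order $T^{1/6}$.

For fading memory, the minimax regret is governed by $\sum_ka_k\sqrt{k+1}$. When $a_k=(k+1)^{-\beta}$ with $1<\beta<2$, bound (1) is of order $T^{(3-\beta)/2}$, and gradient descent with any fixed step size suffers $\Omega(T^{1/\beta})$. We show that the optimal rate is $T^{\max\{1/2,\,2-\beta\}}$, with an extra logarithm at $\beta=3/2$.

Finally, we give a learner with the optimal $O(\sqrt T)$ regret in ordinary OCO whose trajectory has square variation $O(\log T\log\log T)$ on every loss sequence. It therefore tolerates memory effects that it never observes.

**Related work.** Anava et al. (2015) and Zhao et al. (2023) treat a fixed memory length. Kumar et al. (2023) allow unbounded memory generated by linear dynamics. They bound the regret through an effective memory capacity, and give matching lower bounds on instances with finite or geometrically discounted memory. Qiu et al. (2026) and Jacobsen et al. (2026) reduce time-varying memory and delays to time-varying movement costs, obtaining dynamic and strongly adaptive guarantees. Ryabchenko et al. (2026) give a related reduction for delays. Our Lemma 3.1 is a reduction of the same kind, but it does not split long movements into consecutive ones.

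For delays, Weinberger and Ordentlich (2002) settle the case of a fixed delay. Quanrud and Khashabi (2015) prove the total-delay bound, and McMahan and Streeter (2014) and Joulani et al. (2016) give gradient-dependent bounds. Thune et al. (2019) and Zimmert and Seldin (2020), working with bandits, improve the delay term by skipping rounds. Masoudian et al. (2022) show that the skipping bound is tight for non-increasing delays. Section 5.1 shows that in OCO it is not tight for general sequences. Appendix A credits the techniques that we use.

**Notations.** We write $[T]=\{1,\dots,T\}$, $x_{1:t}=(x_1,\dots,x_t)$ and $[z]_+=\max\{z,0\}$. The simplex on $[T]$ is $\Delta_T$, the standard basis vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. The letter $I$ denotes an interval $[s,t]=\{s,\dots,t\}\subseteq[T]$. We put $\lambda_I=\lambda_{s,t}$, and $v(I)=\sum_{i\in I}v_i$ for a sequence $v$. Throughout, $T\ge2$.

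## 2 Problem Setting

The decision set $\mathcal W\subseteq\mathbb R^n$ is closed and convex, contains $0$, and lies in the ball of radius $R$ around $0$. In round $t$ the learner picks $x_t\in\mathcal W$, pays $f_t(x_{1:t})$, and observes $f_t$. The *unary loss* is $\hat f_t(x)=f_t(x,\dots,x)$. The policy regret against $u\in\mathcal W$ is
$$\mathrm{Reg}_T(u)\triangleq\sum_{t=1}^T\big(f_t(x_{1:t})-\hat f_t(u)\big).$$

**Assumption 2.1** (Profile $\lambda$). *Each $\hat f_t$ is convex, and there are numbers $\lambda_{s,t}\ge0$ such that, for all $x_{1:t},x'_{1:t}\in\mathcal W^t$,*
$$|f_t(x_{1:t})-f_t(x'_{1:t})|\le\sum_{s\le t}\lambda_{s,t}\|x_s-x'_s\|.$$

Joint convexity of $f_t$ is not required. We write $g_t$ for a subgradient of $\hat f_t$ at $x_t$ with $\|g_t\|\le\sum_s\lambda_{s,t}$. The subgradient of smallest norm always qualifies.

The minimax regret $\mathcal M(\lambda)$ is the infimum, over randomized learners that know $\lambda$, of the supremum of $\mathbb E\,\mathrm{Reg}_T(u)$ over $u$ and over fixed loss sequences with profile $\lambda$. Our algorithms are deterministic, so their guarantees hold for every realized sequence of losses.

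The function $V$ is monotone and subadditive in $\lambda$. By homogeneity,
$$\sum_I\lambda_I\sqrt{v(I)}\le V(\lambda)\sqrt{v([T])}\qquad\text{for all }v\in\mathbb R_{\ge0}^T.\tag{3}$$
In particular, the intervals containing any one round have total weight at most $V(\lambda)$.

## 3 Online Learning with Long-Range Movement Costs

For $I=[s,t]$, let $\mathrm{mv}(I)=\|x_{t+1}-x_s\|$ be the net movement of the learner across $I$. The point $x_{T+1}$ is used only in the analysis. Comparing $x_{1:t}$ with the constant sequence at $x_{t+1}$ in Assumption 2.1 gives the following decomposition.

**Lemma 3.1.** *Under Assumption 2.1, for all $x_1,\dots,x_{T+1},u\in\mathcal W$,*
$$\mathrm{Reg}_T(u)\le\sum_{t=1}^T\big(\hat f_t(x_{t+1})-\hat f_t(u)\big)+\sum_I\lambda_I\,\mathrm{mv}(I).$$

The first sum is the regret of a learner that sees one round ahead, and it can be negative. Both of our algorithms make it negative enough to pay for the second sum whenever the learner moves a lot.

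### 3.1 Known Coefficients

The first algorithm ties each new decision to many earlier ones. Its weights place the same total load on every round, which makes the analysis telescope.

> **Algorithm 1: Proximal steps from a weighted past**
>
> **Input:** profile $\lambda$, radius $R$.
>
> **Initialize:** Let $v$ attain the maximum in (2). Set $c_I=\lambda_I/(R\sqrt{v(I)})$ if $\lambda_I>0$, and $c_I=0$ otherwise. For each $i\in[T]$, increase $c_{i,i}$ until $\sum_{I\ni i}c_I=V(\lambda)/R$. Set $x_1=0$.
>
> **For** $t=1,\dots,T$: play $x_t$, receive a continuous convex function $h_t$, and choose
> $$x_{t+1}\in\arg\min_{x\in\mathcal W}\ h_t(x)+\frac12\sum_{s\le t}c_{s,t}\|x-x_s\|^2.$$

**Theorem 3.2.** *Algorithm 1 is well defined. For all continuous convex $h_1,\dots,h_T$ and all $u\in\mathcal W$,*
$$\sum_{t=1}^T\big(h_t(x_{t+1})-h_t(u)\big)+\sum_I\lambda_I\,\mathrm{mv}(I)\le RV(\lambda).$$

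The proof is in Appendix B.1.

### 3.2 Unknown Coefficients

Without $\lambda$, the learner must control $\mathrm{mv}(I)$ on all intervals at once. In view of (3), it suffices to find a *clock* $\tau_t\ge0$ such that $\mathrm{mv}(I)$ is at most about $\sqrt{\tau(I)}$, and such that each advance of the clock lowers the regret.

We obtain such a clock by adding momentum to dual averaging. Let
$$J=\lceil\log_2T\rceil,\qquad\theta=2\ln(3J),\qquad r_j=2^{-j}R,\qquad\psi_j(y)=\frac{r_j^2}{2\theta}\exp\!\Big(\theta\Big(\frac{\|y\|^2}{r_j^2}-1\Big)\Big).$$

> **Algorithm 2: Dual averaging with multiscale momentum**
>
> **Input:** $R$, $T$, and an online rule for choosing $0\le K_1\le K_2\le\cdots$.
>
> **Initialize:** $x_1=0$, and $y_{-1,j}=y_{0,j}=0$ for $j\in[J]$.
>
> **For** $t=1,\dots,T$:
>
> 1. Play $x_t$, receive $g_t$, and let $S_t=g_1+\dots+g_t$.
> 2. Set $m_{t+1}=\frac1{20\theta}\sum_j\nabla\psi_j(y_{t-1,j})$.
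> 3. Choose $x_{t+1}\in\arg\min_{x\in\mathcal W}\langle S_t,x\rangle+\frac{K_{t+1}}2\|x-m_{t+1}\|^2$. Let $\delta_t=x_{t+1}-x_t$.
> 4. For each $j$, set $z_{t,j}=y_{t-2,j}$ if $\|\delta_t\|>r_j/(4\theta)$. Otherwise set
> $$z_{t,j}=\big(1-10\theta\|\delta_t\|^2/r_j^2\big)(y_{t-2,j}+\delta_t).$$
> 5. Let $y_{t,j}$ be the projection of $z_{t,j}$ onto the ball of radius $r_j$, and let $o_{t,j}=\|z_{t,j}-y_{t,j}\|$.
> 6. Set $\tau_t=\frac1{20}\|\delta_t\|^2+\frac1{20\theta}\sum_jr_jo_{t,j}$.

The vector $y_{t,j}$ is a leaky record of recent displacement at scale $r_j$, and the momentum bets that this displacement will continue. While $y_{t,j}$ is well inside its ball, the bet is exponentially small in $\theta$. This is why $\theta=O(\log J)$ suffices for $J$ scales. When $y_{t,j}$ overflows its ball, the learner is following a trend and the bet pays off. Even and odd rounds keep separate records, so that the update is explicit. Apart from step 3, a round takes $O(n\log T)$ operations.

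**Theorem 3.3.** *For all vectors $g_1,\dots,g_T$, all $u\in\mathcal W$ and all intervals $I\subseteq[T]$, Algorithm 2 satisfies*
$$\sum_{t=1}^T\langle g_t,x_{t+1}-u\rangle\le K_{T+1}R^2-\sum_{t=1}^TK_t\tau_t,\tag{4}$$
$$\mathrm{mv}(I)\le100\sqrt{\theta\,\tau(I)}+8R\sqrt{|I|/T}.\tag{5}$$

The proof is in Appendix B.2. We have not optimized the constants.

## 4 Main Results

Lemma 3.1 and Theorem 3.2, applied with $h_t=\hat f_t$, give policy regret at most $RV(\lambda)$. This is optimal for every profile.

**Theorem 4.1.** *For every profile $\lambda$, we have $\mathcal M(\lambda)\le RV(\lambda)$. If $\mathcal W$ is the ball of radius $R$ in $\mathbb R^n$, then*
$$\mathcal M(\lambda)\ge\frac n{n+1}\,RV(\lambda),$$
*and $\mathcal M(\lambda)=RV(\lambda)$ when $n\ge T$. The lower bounds use only linear losses.*

Without memory, $V(\lambda)=(\sum_t\lambda_{t,t}^2)^{1/2}$, which is the value found by Abernethy et al. (2008). In general, the maximizer $v$ in (2) is the schedule on which the hardest adversary releases information about the best decision.

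For an unknown profile, we tune Algorithm 2 by the cost that it has actually incurred. Define
$$p_t=\big[f_t(x_{1:t})-\hat f_t(x_t)+\langle g_t,x_t-x_{t+1}\rangle\big]_+,\qquad K_t=\frac1{R^2}\sum_{i\le t-2}p_i.\tag{6}$$
This rule uses two loss values and one subgradient per round.

**Theorem 4.2.** *Run Algorithm 2 with the rule (6). For every profile $\lambda$ for which the losses satisfy Assumption 2.1, and every $u\in\mathcal W$,*
$$\mathrm{Reg}_T(u)\le1700\sqrt\theta\,RV(\lambda)=O\big(RV(\lambda)\sqrt{\log\log T}\big).$$

The extra factor cannot be removed, even if the coefficients $(\lambda_{s,t})_{s\le t}$ are announced together with $f_t$.

**Theorem 4.3.** *Let $\mathcal W$ be the ball of radius $R$, in any dimension. Suppose that a randomized learner guarantees $\mathbb E\,\mathrm{Reg}_T(u)\le\alpha RV(\lambda)$ for every profile $\lambda$, every sequence of linear losses with that profile, and every $u$. Then $\alpha=\Omega(\sqrt{\log\log T})$.*

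The three theorems are proved in Appendix C.

## 5 Applications

We now specialize to delayed feedback and fading memory, and then treat memory that the learner cannot observe. The proofs are in Appendix D.

### 5.1 Minimax Regret with Delayed Feedback

In round $s$ the learner pays $\ell_s(x_s)$, where $\ell_s$ is convex and $G$-Lipschitz. A subgradient $\nabla_s\in\partial\ell_s(x_s)$ with $\|\nabla_s\|\le G$ arrives, with its index, at the end of round $s+d_s$. We may assume $s+d_s\le T$, since later feedback affects no decision. The regret is $\sum_s(\ell_s(x_s)-\ell_s(u))$. Define
$$V(d)\triangleq\max_{v\in\Delta_T}\sum_{s=1}^T\sqrt{v_s+\dots+v_{s+d_s}}.$$

**Theorem 5.1.** *Fix any delay sequence $d$.*

1. *On the ball of radius $R$ in $\mathbb R^n$, the minimax regret with $d$ known lies between $\frac n{n+1}GRV(d)$ and $GRV(d)$.*
2. *Without knowledge of $d$ or $G$, Algorithm 2 has regret $O(GRV(d)\sqrt{\log\log T})$.*
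3. *The value satisfies*
$$V(d)\le\min_{A\subseteq[T]}\Big(|A|+\sqrt{T+2\textstyle\sum_{s\notin A}d_s}\Big).\tag{7}$$

The right side of (7) is the skipping bound, and $A=\emptyset$ gives the total-delay bound.

The gap in (7) can be polynomial. Let $T=N^3$ and split time into blocks of $N$ rounds. In each block, let one arbitrary round $s$ have delay $\min\{N^2,T-s\}$, and let all other delays be zero. At least $N^2-N$ rounds have delay $N^2$, so the right side of (7) is $\Omega(T^{2/3})$. On the other hand, there are $N^2$ selected rounds, and each round lies in at most $N+1$ of their intervals. Cauchy–Schwarz gives
$$V(d)\le\sqrt T+\sqrt{N^2(N+1)}\le3\sqrt T.$$
Algorithm 2 thus has regret $O(GR\sqrt{T\log\log T})$, without knowing in advance which rounds will be delayed.

### 5.2 Minimax Regret with Fading Memory

Suppose now that the influence of a decision depends only on its age.

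**Theorem 5.2.** *Let $\lambda_{s,t}=a_{t-s}$ and*
$$\Lambda=\sqrt T\,\sum_{k=0}^{T-1}a_k\sqrt{k+1}\,\Big(1-\frac kT\Big).$$
*Then $\Lambda\le V(\lambda)\le\sqrt2\,\Lambda$. In particular, for $a_k=(k+1)^{-\beta}$, the minimax regret on the unit ball is*
$$\Theta(\sqrt T)\ \text{ if }\beta>\tfrac32,\qquad\Theta(\sqrt T\log T)\ \text{ if }\beta=\tfrac32,\qquad\Theta(T^{2-\beta})\ \text{ if }1<\beta<\tfrac32.$$

A sharper analysis of gradient descent could not give these rates.

**Proposition 5.3.** *Let $1<\beta<2$ and $\mathcal W=[-1,1]$. Projected gradient descent on the unary losses, started at $0$ with any fixed step size, has worst-case policy regret $\Omega(T^{1/\beta})$ for the profile $a_k=(k+1)^{-\beta}$.*

Bound (1) also benefits when the unary losses have a small Lipschitz constant $H$. Holding decisions fixed over blocks gives our method the same benefit.

**Corollary 5.4.** *Let $\lambda_{s,t}=a_{t-s}$, and let each $\hat f_t$ be $H$-Lipschitz, with $a$ and $H$ known. For each $B\in[T]$, Algorithm 1 run on blocks of length $B$ guarantees*
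$$\mathrm{Reg}_T(u)\le R\sqrt{2T}\Big(H\sqrt B+\sum_{k\ge1}a_k\min\big\{\sqrt k,\ k/\sqrt B\big\}\Big).$$

Keeping only the second entry of the minimum and optimizing $B$ recovers (1), whenever (1) is below the trivial order $RHT$.

### 5.3 Unobserved Memory

Suppose that the learner sees only the vectors $g_t$, with $\|g_t\|\le G$, and never learns what its past decisions cost. It can then tune itself by its own clock:
$$K_t=\frac{G\sqrt T}R+\frac1{4R^2}\sum_{i\le t-2}K_i\tau_i.\tag{8}$$

**Theorem 5.5.** *Algorithm 2 with the rule (8) guarantees $\sum_t\langle g_t,x_t-u\rangle\le21GR\sqrt T$ for all $u\in\mathcal W$. Its square variation satisfies*
$$\sup_{1\le t_0<\dots<t_k\le T}\ \sum_{i=1}^k\|x_{t_i}-x_{t_{i-1}}\|^2=O(R^2\log T\log\log T).$$
*For every profile $\lambda$ satisfying Assumption 2.1,*
$$\mathrm{Reg}_T(u)\le21GR\sqrt T+O\big(RV(\lambda)\sqrt{\log T\log\log T}\big).$$

For comparison, gradient descent with the usual step size can be driven across an interval domain $\Omega(\sqrt T)$ times. Every deterministic learner with $O(\sqrt T)$ regret has square variation $\Omega(\log T)$ on some sequence (Appendix D.5).

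## 6 Discussion

We have identified the minimax regret of OCO for every profile of memory or delays, together with the optimal price of not knowing a memory profile.

Some questions remain. The construction in Theorem 4.3 uses coefficients of different sizes, so it does not decide whether $\sqrt{\log\log T}$ is needed in Theorem 5.1. We have no matching lower bound for Corollary 5.4 when $H$ is much smaller than $\sum_ka_k$. A factor $\log\log T$ separates our two bounds on square variation. Finally, all of our results concern a fixed comparator, and the corresponding values for dynamic and interval regret are unknown.

## A Additional Related Works

**Variation of martingales.** Controlling the variation of a path one spatial scale at a time goes back to Lépingle (1976). The iterated logarithm in the variation of Brownian motion is due to Taylor (1972). Vovk (2012) derives such path properties from trading strategies, and Rakhlin and Sridharan (2017) relate martingale inequalities to regret bounds. Theorem 3.3 applies a pathwise inequality of this type to the learner's own trajectory.

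**Algorithmic ingredients.** Bousquet and Warmuth (2002) mix past iterates for a different purpose, the tracking of recurring experts. Dual averaging is due to Nesterov (2009). Exponentially small bets on a discounted sum appear in Kapralov and Panigrahy (2011). Separating even and odd rounds is the device of Weinberger and Ordentlich (2002). Rule (6) follows the tuning principle of AdaHedge (de Rooij et al., 2014).

## B Proofs for Section 3 (Online Learning with Long-Range Movement Costs)

### B.1 Proof of Theorem 3.2

Write $V=V(\lambda)$, and let $F$ be the objective in (2). Suppose that $\lambda_I>0$ and $v(I)=0$, and take $i\in I$. Then
$$F((1-\varepsilon)v+\varepsilon e_i)\ge\sqrt{1-\varepsilon}\,V+\lambda_I\sqrt\varepsilon>V$$
for small $\varepsilon>0$, a contradiction. Hence $v(I)>0$ whenever $\lambda_I>0$, and $F$ is differentiable at $v$.

The derivative of $F$ in the direction $e_i-v$ is nonpositive. This reads
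$$\sum_{I\ni i,\ \lambda_I>0}\frac{\lambda_I}{\sqrt{v(I)}}\le V.$$
So each round initially has load at most $V/R$, and the initialization is well defined.

Let $D_t=\frac12\|x_t-u\|^2$. The objective defining $x_{t+1}$ is $(\sum_sc_{s,t})$-strongly convex. Comparing its values at $x_{t+1}$ and at $u$ gives
$$h_t(x_{t+1})-h_t(u)+\frac12\sum_{s\le t}c_{s,t}\|x_{t+1}-x_s\|^2\le\sum_{s\le t}c_{s,t}(D_s-D_{t+1}).$$
Summed over $t$, the right side equals
$$\sum_Ic_I\sum_{i\in I}(D_i-D_{i+1})=\frac VR(D_1-D_{T+1})\le\frac{RV}2.$$
Finally, whenever $\lambda_I>0$,
$$\lambda_I\,\mathrm{mv}(I)-\frac{c_I}2\mathrm{mv}(I)^2\le\frac{\lambda_I^2}{2c_I}\le\frac R2\lambda_I\sqrt{v(I)}.$$
These terms sum to at most $RV/2$, which proves the theorem. ∎

### B.2 Proof of Theorem 3.3

We first analyze one update at one scale.

**Lemma B.1.** *Fix $j$, and write $r=r_j$ and $\psi=\psi_j$. Apply steps 4 and 5 to a state $y$ with $\|y\|\le r$ and an arbitrary increment $\delta$. Let $y'$ be the new state and $o$ the overflow. Then*
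$$\psi(y')+ro\le\psi(y)+\langle\nabla\psi(y),\delta\rangle+\frac\theta J\|\delta\|^2+r\|\delta\|\,\mathbf 1\{r<4\theta\|\delta\|\},\tag{9}$$
$$\|y'-y-\delta\|\le13\theta\|\delta\|^2/r+o.\tag{10}$$

*Proof.* If $r<4\theta\|\delta\|$, then $y'=y$ and $o=0$. Inequality (9) follows from $\|\nabla\psi(y)\|\le\|y\|\le r$. Inequality (10) follows from $\|\delta\|\le4\theta\|\delta\|^2/r$.

Otherwise, rescale so that $r=1$ and $\|\delta\|\le1/(4\theta)$. Note that $\theta\ge1$. Put
$$w=y+\delta,\qquad\kappa=10\theta\|\delta\|^2<1,\qquad z=(1-\kappa)w.$$
Since $\|w\|\le5/4$, we have $\|y'-w\|\le\kappa\|w\|+o\le13\theta\|\delta\|^2+o$. This is (10).

Let $b=2\theta\langle y,\delta\rangle$, so that $|b|\le1/2$ and $b^2\le4\theta^2\|\delta\|^2$. We have $\psi(w)=\psi(y)e^{b+\theta\|\delta\|^2}$. Since $e^{b-b^2}\le1+b$ for $b\ge-1/2$,
$$\psi(w)\,e^{-5\theta^2\|\delta\|^2}\le\psi(y)(1+b)=\psi(y)+\langle\nabla\psi(y),\delta\rangle.\tag{11}$$

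If $\|w\|^2\ge1/2$, then $\|z\|^2\le(1-\kappa)\|w\|^2\le\|w\|^2-5\theta\|\delta\|^2$. So $\psi(z)$ is at most the left side of (11).

If $\|w\|^2<1/2$, then $\psi(z)\le\psi(w)\le e^{-\theta/2}/(2\theta)=1/(6J\theta)$. In this case $\psi(z)$ exceeds the left side of (11) by at most $5\theta^2\|\delta\|^2\psi(w)\le\theta\|\delta\|^2/J$.

Outside the unit ball, the radial derivative of $\psi$ is at least $1$. Hence $\psi(y')+o\le\psi(z)$, and (9) follows. ∎

*Proof of (4).* For the analysis, set $x_{T+2}=u$ and apply steps 4–6 once more with $\delta_{T+1}=u-x_{T+1}$. Put $S_0=m_1=0$ and $\Psi_t=\sum_j\psi_j(y_{t,j})$.

The scales with $r_j<4\theta\|\delta_t\|$ sum to at most $8\theta\|\delta_t\|$. Summing (9) over $j$ therefore gives, for $t\in[T+1]$,
$$20\theta\langle m_t,\delta_t\rangle\ge\Psi_t-\Psi_{t-2}+\sum_jr_jo_{t,j}-9\theta\|\delta_t\|^2.$$
Define
$$E_t=\frac12\|x_t\|^2-\frac{\Psi_{t-1}+\Psi_{t-2}}{20\theta}.$$
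Since $\langle x_t,\delta_t\rangle=\frac12\|x_{t+1}\|^2-\frac12\|x_t\|^2-\frac12\|\delta_t\|^2$, we obtain
$$\langle x_t-m_t,\delta_t\rangle\le E_{t+1}-E_t-\tau_t.$$

The optimality condition for $x_t$, tested at $x_{t+1}$, is $\langle S_{t-1}+K_t(x_t-m_t),\delta_t\rangle\ge0$. Summation by parts then yields
$$\sum_{t=1}^T\langle g_t,x_{t+1}-u\rangle=-\sum_{t=1}^{T+1}\langle S_{t-1},\delta_t\rangle\le\sum_{t=1}^{T+1}K_t(E_{t+1}-E_t-\tau_t).$$
We have $0\le\Psi_t\le R^2/(6\theta)$, so all $E_t$ lie in $[-R^2/2,R^2/2]$. With $K_0=0$,
$$\sum_{t=1}^{T+1}K_t(E_{t+1}-E_t)=\sum_{t=1}^{T+1}(K_t-K_{t-1})(E_{T+2}-E_t)\le K_{T+1}R^2.$$
Dropping the term $-K_{T+1}\tau_{T+1}\le0$ proves (4). ∎

*Proof of (5).* Let $I=[s,t]$ and $\mu=\mathrm{mv}(I)\le2R$. By (10) and the definition of $\tau_i$,
$$\|\delta_i-(y_{i,j}-y_{i-2,j})\|\le260\,\theta\tau_i/r_j.$$
The sum $\sum_{i\in I}(y_{i,j}-y_{i-2,j})$ telescopes to four vectors of norm at most $r_j$. Hence, for every $j$,
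$$\mu\le4r_j+260\,\theta\tau(I)/r_j.$$

If $\mu<8r_J$, then $\mu\le8R/T$ and (5) holds. Otherwise, take the smallest $j$ with $r_j\le\mu/8$. Since $r_1>\mu/8$, we have $j\ge2$ and $r_j>\mu/16$. The last display then gives $\mu^2\le8320\,\theta\tau(I)$. ∎

## C Proofs for Section 4 (Main Results)

### C.1 Proof of Theorem 4.1

Only the lower bounds remain. Let $v$ attain the maximum in (2), and recall that $v(I)>0$ whenever $\lambda_I>0$. Let $Z_1,\dots,Z_T$ be independent symmetric random vectors, specified below. Write $Z_I=\sum_{i\in I}Z_i$ and $\phi(z)=z/\|z\|$. Define
$$f_t(x_{1:t})=-\sum_{s\le t:\ \lambda_{s,t}>0}\lambda_{s,t}\langle\phi(Z_{[s,t]}),x_s\rangle.\tag{12}$$

These losses have profile $\lambda$. The decision $x_s$ depends only on $Z_1,\dots,Z_{s-1}$ and the learner's coins. It is thus independent of the centered vector $\phi(Z_{[s,t]})$, and the learner's expected loss is zero. Against $u=R\phi(Z_{[T]})$, the expected regret is
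$$R\sum_I\lambda_I\,\mathbb E\langle\phi(Z_I),\phi(Z_{[T]})\rangle.\tag{13}$$
This is a lower bound on $\mathcal M(\lambda)$.

If $n\ge T$, take $Z_i=\pm\sqrt{v_i}\,e_i$ with uniform signs. Each inner product in (13) equals $\sqrt{v(I)}$, so (13) equals $RV(\lambda)$.

For general $n$, take $Z_i\sim\mathcal N(0,v_i\mathrm{Id})$. Then $\xi=Z_I/\sqrt{v(I)}$ and $\xi'=Z_{[T]}$ are jointly Gaussian standard vectors with cross-covariance $\rho\,\mathrm{Id}$, where $\rho=\sqrt{v(I)}$. Let $\phi_k$ be the degree-$k$ part of the Hermite expansion of $\phi$. Mehler's formula (see Janson, 1997) states that
$$\mathbb E\langle\phi(\xi),\phi(\xi')\rangle=\sum_{k\ge0}\rho^k\,\mathbb E\|\phi_k(\xi)\|^2.$$
By rotation invariance, $\phi_1(\xi)=(\mu_n/n)\xi$, where $\mu_n=\mathbb E\|\xi\|=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$. Since $\mu_n\mu_{n+1}=n$ and $\mu_{n+1}^2\le n+1$, the term $k=1$ is
$$\rho\,\mu_n^2/n\ge\rho\,n/(n+1).$$
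All other terms are nonnegative, so (13) is at least $\frac n{n+1}RV(\lambda)$. ∎

### C.2 Proof of Theorem 4.2

Write $V=V(\lambda)$ and $P=\sum_{t=1}^Tp_t$. By convexity, $f_t(x_{1:t})-\hat f_t(u)\le p_t+\langle g_t,x_{t+1}-u\rangle$. Since $K_{T+1}R^2\le P$, inequality (4) gives
$$\mathrm{Reg}_T(u)\le2P-\sum_{t=1}^TK_t\tau_t.\tag{14}$$

We may assume that the regret is positive, so $P>0$. Let $t_0$ be the first round with $\sum_{t\le t_0}p_t\ge P/2$. Then $K_t\ge P/(2R^2)$ for $t\ge t_0+2$, and (14) forces
$$\sum_{t=t_0+2}^T\tau_t\le4R^2.\tag{15}$$

By the choice of $t_0$, Assumption 2.1 and the bound on $\|g_t\|$,
$$\frac P2\le\sum_{t\ge t_0}p_t\le\sum_{t\ge t_0}\sum_{s\le t}\lambda_{s,t}\big(\|x_t-x_s\|+\|x_{t+1}-x_t\|\big).$$
We split the intervals $I=[s,t]$ in this sum into two groups.

Those containing $t_0$ or $t_0+1$ have total weight at most $2V$. They contribute at most $8RV$.

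Every other interval lies in $[t_0+2,T]$. Both of its distances are movements across subintervals of $I$, or zero, so each is at most the right side of (5). Apply (3) to the restriction of $\tau$ to $[t_0+2,T]$, and to the uniform distribution. By (15), this group contributes at most $2V(200\sqrt\theta R+8R)$.

Therefore
$$\mathrm{Reg}_T(u)\le2P\le(96+1600\sqrt\theta)RV\le1700\sqrt\theta\,RV.\qquad∎$$

### C.3 Proof of Theorem 4.3

By scaling and using only the first coordinate, assume $\mathcal W=[-1,1]$. Let $B$ be the largest integer such that $T_0=B^{M+1}\le T$, where $M=2^{B-2}$. Then $B=\Theta(\log\log T)$, and we may assume $B\ge3$.

*Construction.* Arrange $[T_0]$ as the leaves of a complete $B$-ary tree of intervals. Let $\mathcal T$ be the set of nodes other than the root and the leaves. It consists of $M$ levels. Draw independent $Z_i\sim\mathcal N(0,1/T_0)$, and put
$$Z_I=\sum_{i\in I}Z_i,\qquad\sigma_I=\operatorname{sign}(Z_I),\qquad\rho_I=\sqrt{|I|/T_0}.$$
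Call $I\in\mathcal T$ *marked* if its $B$ children all have the same sign. This has probability $q=2^{1-B}$, so $Mq=1/2$.

Let $\lambda_I=\rho_I$ for marked $I$, and $\lambda_I=0$ for all other intervals. Set
$$f_t(x_{1:t})=-\sum_{s\le t}\lambda_{s,t}\sigma_{[s,t]}x_s,$$
which is zero for $t>T_0$. Both $f_t$ and $(\lambda_{s,t})_{s\le t}$ depend only on $Z_1,\dots,Z_t$. Each $\lambda_I\sigma_I$ is a centered function of $(Z_i)_{i\in I}$. As in C.1, the learner's expected loss is zero.

*The regret is large.* Take $u=\sigma_{[T_0]}$, and let $\zeta$ be a standard Gaussian independent of the rest. The variable $Z_{[T_0]}-Z_I$ is a centered Gaussian of variance at most $1$, independent of $(Z_i)_{i\in I}$. Hence
$$\mathbb E\big[u\sigma_I\mid(Z_i)_{i\in I}\big]\ge\Pr\big(|\zeta|\le|Z_I|\ \big|\ Z_I\big)\ge\tfrac12\min\{|Z_I|,1\}.$$

Given that $I$ is marked, $|Z_I|$ is distributed as $\frac{\rho_I}{\sqrt B}\sum_{c=1}^B|\zeta_c|$ with independent standard Gaussians $\zeta_c$. Since $I$ is not the root, $\rho_I\sqrt B\le1$. Thus
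$$\mathbb E\big[\min\{|Z_I|,1\}\mid I\text{ marked}\big]\ge\rho_I\sqrt B\ \mathbb E\min\{|\zeta|,1\}\ge\tfrac12\rho_I\sqrt B.$$
Using $\sum_{I\in\mathcal T}\rho_I^2=M$, the expected regret is at least $Mq\sqrt B/4=\sqrt B/8$.

*The value of the profile is small.* Let $N_i$ be the number of marked intervals containing leaf $i$. Conditionally on all the variables in one child of a node, that node is marked with probability $q$. Revealing the ancestors of $i$ from the bottom up shows that $N_i\sim\mathrm{Bin}(M,q)$. So $\Pr(N_i\ge k)\le(Mq)^k=2^{-k}$.

The marked intervals with exactly $k-1$ marked proper ancestors are disjoint, and their union is $\{i:N_i\ge k\}$. Applying Cauchy–Schwarz to each such family gives
$$V(\lambda)\le\sum_{k\ge1}\sqrt{|\{i:N_i\ge k\}|/T_0}.$$
By Jensen's inequality, $\mathbb EV(\lambda)\le\sum_{k\ge1}2^{-k/2}<5/2$.

Averaging the assumed guarantee over the construction gives $\alpha\ge\sqrt B/20$. ∎

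## D Proofs for Section 5 (Applications)

### D.1 Proof of Theorem 5.1

Define $f_t(x'_{1:t})=\sum_{s:\,s+d_s=t}\langle\nabla_s,x'_s\rangle$. This function is known at the end of round $t$. It has the profile with $\lambda_{s,s+d_s}=G$ and all other entries zero, whose value is $GV(d)$. By convexity, the delayed regret is at most the policy regret on the realized $f_1,\dots,f_T$. The upper bound in part 1 now follows from Lemma 3.1 and Theorem 3.2, and part 2 from Theorem 4.2.

For the lower bound, use the losses $\ell_s(x)=-G\langle\phi(Z_{[s,s+d_s]}),x\rangle$ from (12). The feedback received before round $s$ depends only on $Z_1,\dots,Z_{s-1}$, so the argument of C.1 applies unchanged.

For part 3, fix $v\in\Delta_T$ and let $I_s=[s,s+d_s]$. Each $s\in A$ contributes at most $1$. For $s\notin A$ with $v(I_s)>0$, let $\chi_s=\mathbf 1_{I_s}/\sqrt{v(I_s)}$, a unit vector in $L^2(v)$. Then
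$$\sum_{s\notin A}\sqrt{v(I_s)}=\Big\langle\sum_s\chi_s,\mathbf 1\Big\rangle_{L^2(v)}\le\Big\|\sum_s\chi_s\Big\|_{L^2(v)}\le\sqrt{T+2\sum_{s\notin A}d_s}.$$
The last step holds because $\chi_s$ is orthogonal to $\chi_{s'}$ whenever $s'>s+d_s$. ∎

### D.2 Proof of Theorem 5.2

The uniform $v$ gives $V(\lambda)\ge\Lambda$. There are $T-k$ intervals of length $k+1$, and each round lies in at most $\min\{k+1,T-k\}\le2(k+1)(T-k)/T$ of them. By Cauchy–Schwarz, for every $v\in\Delta_T$,
$$\sum_{|I|=k+1}\sqrt{v(I)}\le\sqrt{(T-k)\min\{k+1,T-k\}}\le(T-k)\sqrt{2(k+1)/T}.\tag{16}$$
Multiplying by $a_k$ and summing gives $V(\lambda)\le\sqrt2\Lambda$. The rates follow from Theorem 4.1 by evaluating $\sum_{k<T}(k+1)^{1/2-\beta}(1-k/T)$. ∎

### D.3 Proof of Proposition 5.3

Let $\gamma=1/(2\sum_{k\ge0}a_k)$ and $N=\lceil T^{1/\beta}\rceil$, so that $N=o(T)$. For $|g_t|\le1/2$, the losses
$$f_t(x_{1:t})=g_tx_t+\gamma\sum_{k=1}^{t-1}a_k|x_t-x_{t-k}|$$
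have the required profile, and $\hat f_t(x)=g_tx$. Let $\eta$ be the step size.

If $\eta\le2/N$, take $g_t=-1/2$ throughout. Then $x_t\le(t-1)/N$, and the regret against $u=1$ is at least $N/4$.

If $\eta>2/N$, alternate $N$ rounds of $g_t=-1/(\eta N)$ with $N$ rounds of $g_t=1/(\eta N)$. Do this for $\lfloor T/(2N)\rfloor$ periods, and then set $g_t=0$. In each period the iterate climbs from $0$ to $1$ in steps of $1/N$ and returns. Since $x_1=x_{T+1}=0$,
$$\sum_tg_tx_t=\frac1{2\eta}\sum_t(x_{t+1}-x_t)^2\ge0.$$
Each ascent has at least $N/4$ iterates in $[0,1/4]$ and at least $N/4$ in $[3/4,1]$, all within lag $N$ of one another. Each period therefore adds at least $\frac\gamma2(N/4)^2(N+1)^{-\beta}$ to the memory term. The regret against $u=0$ is $\Omega(TN^{1-\beta})=\Omega(T^{1/\beta})$. ∎

### D.4 Proof of Corollary 5.4

There are $T'=\lceil T/B\rceil\le2T/B$ blocks. Play $w_b$ throughout block $b$, and let $h_b$ be the sum of that block's unary losses. This function is $HB$-Lipschitz.

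In any block, at most $[B-|k-jB|]_+$ rounds $t$ have $t-k$ exactly $j$ blocks earlier. Put $\nu_j=\sum_{k\ge1}a_k[B-|k-jB|]_+$. Then
$$\mathrm{Reg}_T(u)\le\sum_b\Big(h_b(w_{b+1})-h_b(u)+HB\|w_{b+1}-w_b\|+\sum_{1\le j<b}\nu_j\|w_b-w_{b-j}\|\Big).$$
Apply Theorem 3.2 over $T'$ rounds, giving each interval of length $j$ the weight $\nu_j+HB\,\mathbf 1\{j=1\}$. By the first inequality in (16), the regret is at most
$$R\sqrt{T'}\Big(HB+\sum_{j\ge1}\nu_j\sqrt j\Big).$$
The sum $\sum_{j\ge0}[1-|k/B-j|]_+\sqrt j$ is the piecewise linear interpolant of the square root, evaluated at $k/B$. It is at most $\min\{k/B,\sqrt{k/B}\}$. Substituting this gives the claim. ∎

### D.5 Proof of Theorem 5.5

Let $Q=\sum_{t\le T}K_t\tau_t$. Since $\|\delta_t\|^2\le20\tau_t$, the AM–GM inequality gives
$$\langle g_t,x_t-x_{t+1}\rangle\le K_t\tau_t/4+20G^2/K_t.$$
Moreover, $K_t\ge G\sqrt T/R$ and $K_{T+1}R^2\le GR\sqrt T+Q/4$. Together with (4), this yields
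$$\sum_t\langle g_t,x_t-u\rangle\le21GR\sqrt T-Q/2,$$
which proves the first claim.

At $u=0$ the left side is at least $-GRT$. So $Q\le44GRT$, and extending (8) to $t=T+2$ gives $K_{T+2}\le12\sqrt T\,K_1$.

We have $K_{t+2}\ge K_t(1+\tau_t/(4R^2))$. Also $\tau_t\le R^2$, because $o_{t,j}\le\|\delta_t\|\le2R$. Using $\ln(1+z)\ge4z/5$ on $[0,1/4]$,
$$\frac{\tau([T])}{5R^2}\le\sum_{t=1}^T\ln\frac{K_{t+2}}{K_t}=\ln\frac{K_{T+1}K_{T+2}}{K_1K_2}\le\ln(144T).$$
Squaring (5) and summing over disjoint intervals bounds the square variation by $O(\theta\tau([T])+R^2)$. This is the second claim.

For the third, Assumption 2.1 and convexity give
$$\mathrm{Reg}_T(u)\le\sum_t\langle g_t,x_t-u\rangle+\sum_{s\le t}\lambda_{s,t}\|x_t-x_s\|.$$
By (5) and (3), the last sum is at most $V(\lambda)\big(100\sqrt{\theta\tau([T])}+8R\big)$. ∎

*Lower bound on square variation.* Consider a deterministic learner on $[-1,1]$ whose regret is at most a positive integer $b$ whenever $|g_t|\le1$. Play phases $i=1,\dots,\lfloor\log_9(T/b)\rfloor-1$, where phase $i$ has length $9^ib$ and gradient $(-1)^i$. Set any remaining gradients to zero.

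Suppose that $(-1)^ix_t>-1/2$ throughout phase $i$, and replace all later gradients by zero. The earlier phases have total length less than $9^ib/8$. The regret against $u=-(-1)^i$ would then exceed $9^ib/2-9^ib/4>b$, a contradiction.

So every phase contains a decision with $(-1)^ix_t\le-1/2$. Such decisions in consecutive phases are at distance at least $1$, and the square variation is at least $\log_9(T/b)-3$. ∎
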